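\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\cQ}{\mathcal Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\bw}{\mathbf w}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Laws of Motion under which Distributional Synthetic Controls Are Asymptotically Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributional synthetic control (DSC) estimator is asymptotically optimal when its risk function is stable over time. We ask how untreated distributions may evolve if optimality is to hold for every treated unit and every pool of controls. We first compute the exact worst-case risk ratio of every continuous law of motion. It equals one precisely for scaled isometric embeddings of the 2-Wasserstein space into itself. We then show that these form a far larger class than the known location-scale changes, common quantile trends and exotic isometries. Our main theorem characterizes the central quantiles that they produce: after any fixed trimming of the tails, affinity and two boundedness conditions are necessary and sufficient. We also determine which quantile mixture models can contain all the outputs of an optimal law. Finally, two controls with parallel trends determine an optimal law up to four possibilities, whereas under some optimal laws no finite pool identifies the counterfactual.
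\end{abstract}

\section{Introduction}

The synthetic control method of \citet{AG} and \citet{ADH} learns weights before an intervention and applies them afterwards. The distributional synthetic control (DSC) of \citet{G23} does this for whole distributions, by approximating the quantile function of the treated unit with a weighted average of those of the controls. \citet{ZZZ} show that, under imperfect fit, the DSC weight asymptotically attains the smallest post-treatment risk among all weights. They impose no outcome model. The past is linked to the future by their Assumption 2, which requires the pre- and post-treatment risk functions to agree asymptotically. This raises the question of which distributional dynamics the optimality property allows.

The literature suggests that it allows very few. \citet{G23} connects the validity of DSC with scaled isometries of the 2-Wasserstein space. \citet{K} proves that the surjective isometries of this space are generated by the rigid motions of the line, reflection about the mean, and a one-parameter ``exotic'' flow. Accordingly, \citet[Section 6.2]{G25} describes these exotic maps as the only alternatives to linear dynamics. One may also add a fixed quantile function to every unit. For the $p$-Wasserstein space of the line with $1<p<\infty$ and $p\ne2$, \citet{GTV} show that such additions and rigid motions generate all isometric self-embeddings, surjective or not. Their classification leaves out $p=2$, the case that DSC uses.

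In this paper we let all units evolve by a common, arbitrary, continuous map on distributions. First, we find the worst-case ratio between the limiting risk of DSC and the risk of the best weight. This makes the link with scaled isometries quantitative and shows that surjectivity plays no role. Second, as our main result, we characterize the central quantiles of the laws whose ratio is one. Distance preservation leaves almost no trace on them: every affine rule that satisfies two necessary bounds can be completed in the tails to an exactly optimal law. Third, we give a necessary and sufficient condition for a quantile mixture model to contain the range of an optimal law. For example, the whole Wasserstein space embeds isometrically into the set of point masses and distributions with nonincreasing analytic densities. Fourth, we study what the controls reveal about an optimal law. To our knowledge, the earlier literature contains no optimal laws beyond those listed in the preceding paragraph.

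Section 2 sets up the problem. Section 3 states the results, Section 4 interprets the assumptions, and Section 5 gives an example in closed form. Section 6 concludes. The proofs of the theorems are in the Appendix.

\section{DSC method and laws of motion}

Write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(0,1)$, and $\|\cdot\|_p$ for the $L^p$ norm. Let $\cQ\subset L^2$ be the closed convex cone of nondecreasing functions. These are the quantile functions of distributions with finite variance, and $\|Q-Q'\|$ is the 2-Wasserstein distance. Put
\[
\mu(Q)=\int_0^1Q,\qquad L^2_0=\{f\in L^2:\mu(f)=0\},\qquad \cC=\cQ\cap L_0^2 .
\]
The closed convex cone $\cC$ is generated by the two-point quantile functions $h_s=\one_{(s,1)}-(1-s)$, $0<s<1$, whose span is dense in $L_0^2$.

Unit $1$ is treated and units $2,\dots,J+1$ are controls. We take one pre-treatment and one post-treatment period; Remark \ref{rem} treats longer panels. A \emph{panel} is a list $Q_1,\dots,Q_{J+1}\in\cQ$ of pre-treatment quantile functions. A \emph{law of motion} is a continuous map $\Phi:\cQ\to\cQ$, and $\Phi(Q_j)$ is the post-treatment quantile function of unit $j$ in the absence of treatment. Like the exotic flow, $\Phi$ acts on distributions and need not come from a transformation of individual outcomes. For $\bw=(w_2,\dots,w_{J+1})$ in the unit simplex $\cH$, the pre- and post-treatment risks are
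\[
R(\bw)=\Big\|\sum_{j=2}^{J+1}w_jQ_j-Q_1\Big\|^2,\qquad
\bar R(\bw)=\Big\|\sum_{j=2}^{J+1}w_j\Phi(Q_j)-\Phi(Q_1)\Big\|^2 .
\]
A panel is \emph{regular} if its members are linearly independent. The fit is then imperfect and the controls have a nonsingular Gram matrix, as in \citet{ZZZ}. In particular, $R$ has a unique minimizer $\bw^*$ on $\cH$.

Let $\widehat Q_j$ be the empirical quantile function of an i.i.d.\ sample from unit $j$, and let $V_1,\dots,V_M$ be i.i.d.\ uniform draws independent of the samples. The DSC weight $\widehat\bw$ minimizes
\[
\frac1M\sum_{m=1}^M\Big(\sum_{j=2}^{J+1}w_j\widehat Q_j(V_m)-\widehat Q_1(V_m)\Big)^2
\]
over $\cH$. Fix a regular panel and let $M$ and all sample sizes grow. Then $\widehat Q_j\to Q_j$ in $L^2$ almost surely. Given the samples, replacing $\widehat Q_i\widehat Q_j$ by $Q_iQ_j$ changes its average over the draws by at most $\|\widehat Q_i\widehat Q_j-Q_iQ_j\|_1\to0$ in expectation. By the law of large numbers the criterion converges to $R$ in probability, uniformly on $\cH$. Hence $\widehat\bw\xrightarrow{p}\bw^*$ and $\bar R(\widehat\bw)\xrightarrow{p}\bar R(\bw^*)$.

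We therefore define the \emph{worst-case risk ratio} $\rho(\Phi)$ as the smallest $\rho\ge1$ such that
\begin{equation}\label{eq:rho}
\bar R(\bw^*)\le\rho\min_{\bw\in\cH}\bar R(\bw)\quad\text{for every $J$ and every regular panel},
\end{equation}
with $\rho(\Phi)=\infty$ if there is none. We call $\Phi$ \emph{optimal} if $\rho(\Phi)=1$, that is, if DSC is asymptotically optimal at every regular panel.

\section{Assumptions and main results}

A map is \emph{affine} if it commutes with weighted averages of quantile functions. The \emph{distortion} $\kappa(\Phi)\in[1,\infty]$ of a nonconstant law is the supremum of $\|\Phi(Q)-\Phi(Q')\|/\|Q-Q'\|$ over $Q\ne Q'$, divided by the infimum of the same quantity.

\begin{theorem}\label{th1}
Let $\Phi$ be a nonconstant law of motion. If $\Phi$ is not affine, then $\rho(\Phi)=\infty$. If $\Phi$ is affine, then
\[
\rho(\Phi)=\frac14\Big(\kappa(\Phi)+\frac1{\kappa(\Phi)}\Big)^2 .
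\]
In particular, $\Phi$ is optimal if and only if there is a scale $c>0$ such that
\begin{equation}\label{eq:sim}
\|\Phi(Q)-\Phi(Q')\|=c\|Q-Q'\|\quad\text{for all }Q,Q'\in\cQ .
\end{equation}
\end{theorem}

Under \eqref{eq:sim} we have $\bar R=c^2R$. Thus the population form of the stability condition of \citet{ZZZ} is, up to scale, necessary for optimality at all panels. The role of \eqref{eq:sim} was identified by \citet{G23}; Theorem \ref{th1} adds the exact cost of every departure from it. The constant is that of the Kantorovich inequality, familiar from the efficiency of least squares \citep{BW}.

\begin{remark}\label{rem}
Suppose that each period of a longer panel is obtained from a regular first period by a nonconstant optimal law. All the risk functions are then proportional. Every per-period weight converges to the same $\bw^*$, so any fixed average of these weights is asymptotically optimal.
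\end{remark}

Call a law \emph{classical} if $\Phi(Q)=Q_0+cU(Q)$, where $Q_0\in\cQ$, $c>0$, and $U$ is an isometry of $\cQ$ \emph{onto} itself. These are the optimal laws recalled in the introduction. To describe the others, fix $0<\varepsilon<1/2$ and let $\Omega=(\varepsilon,1-\varepsilon)$ be the set of central quantile levels. An optimal law satisfies $\Phi(Q+a)=\Phi(Q)\pm ca$ for constants $a$, with a fixed sign (Lemma \ref{l:lin}). We may therefore concentrate on inputs with mean zero.

Let $\Psi$ be any rule that assigns to each $f\in\cC$ a nondecreasing function $\Psi(f)$ on $\Omega$. We consider three conditions, which are discussed in Section 4.

\begin{assumption}\label{a1}
$\Psi$ is affine.
\end{assumption}

\begin{assumption}\label{a2}
For some constant $C$, $\|\Psi(f)-\Psi(g)\|_{L^2(\Omega)}\le C\|f-g\|$ for all $f,g\in\cC$.
\end{assumption}

\begin{assumption}\label{a3}
For some constant $C$, $\sup_\Omega|\Psi(f)|\le C(1+\|f\|_1)$ for all $f\in\cC$.
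\end{assumption}

\begin{theorem}\label{th2}
There is an optimal law $\Phi$ such that
\[
\Phi(f)=\Psi(f)\quad\text{almost everywhere on }\Omega,\quad\text{for every }f\in\cC,
\]
if and only if Assumptions \ref{a1}--\ref{a3} hold. In that case $\Phi$ can be given any sufficiently large scale $c$.
\end{theorem}

Apart from the common trend $Q_0$, the classical laws have two continuous parameters. Theorem \ref{th2} shows that optimal laws have essentially the freedom of an arbitrary monotonicity-preserving linear operator. The rule $\Psi$ may distort distances by any amount, and it may merge distinct distributions. The two tails of mass $\varepsilon$ can restore \eqref{eq:sim} exactly, for all pairs of distributions at once.

The next result concerns entire post-treatment distributions. By a \emph{quantile mixture model} we mean a closed convex cone $\cM\subset\cQ$ that contains all constants; see \citet{AO} for such models and their relation to DSC.

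\begin{theorem}\label{th3}
A quantile mixture model $\cM$ contains the range of a nonconstant optimal law if and only if
\begin{equation}\label{eq:crit}
\inf\big\{\|f\|_1:\ f\in\cM\cap\cC,\ \|f\|=1\big\}=0 .
\end{equation}
The law can then be chosen to have scale one and to preserve means and variances.
\end{theorem}

Condition \eqref{eq:crit} says that the mean absolute deviation can be arbitrarily small relative to the standard deviation. It holds for the model generated by the lognormal distributions. By H\"older's inequality it fails for every model with uniformly bounded kurtosis.

For another example, let $\cM$ consist of the square-integrable power series $a_0+\sum_{k\ge1}a_kq^k$ with $a_k\ge0$ for $k\ge1$. This cone is closed by Montel's theorem, and the standardized monomials give \eqref{eq:crit}. So some optimal law sends every nondegenerate distribution, even a two-point one, to a distribution with a nonincreasing analytic density on an interval.

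\begin{theorem}\label{th4}
(i) Let $\Phi$ be a nonconstant optimal law. Suppose that $Q_2-Q_3$ is not constant on any interval and that
\begin{equation}\label{eq:par}
\Phi(Q_2)-\Phi(Q_3)=\alpha+\beta(Q_2-Q_3)\quad\text{for some }\alpha,\beta\in\mathbb R .
\end{equation}
Then $\Phi$ is classical, and at most four optimal laws agree with $\Phi$ at $Q_2$ and $Q_3$.

(ii) Under \eqref{eq:crit}, the law $\Phi$ in Theorem \ref{th3} can be chosen with the following property. For every panel with $Q_1\notin\operatorname{span}(1,Q_2,\dots,Q_{J+1})$, there is a continuum of optimal laws with values in $\cM$ that agree with $\Phi$ at all the controls and take distinct values at $Q_1$.
\end{theorem}

Condition \eqref{eq:par} involves only untreated units. When it holds, optimality determines the counterfactual up to four candidates, without any weighting. Part (ii) exhibits the opposite situation: DSC is optimal, yet no finite pool identifies the counterfactual of a unit outside its span.

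\section{Discussion of the assumptions}

Assumption \ref{a1} says that an exact fit before treatment remains exact on $\Omega$ afterwards. Affinity excludes the changes-in-changes dynamics $Q\mapsto h\circ Q$ of \citet{AI} when $h$ is nonlinear. Indeed, for increasing Lipschitz $h$, Theorem \ref{th1} gives $\rho=\infty$ however slight the nonlinearity is.

Assumption \ref{a2} bounds the expansion of distances and imposes no lower bound. Assumption \ref{a3} says that an extreme value carried by a small group can move the central quantiles only in proportion to its contribution to the first absolute moment. Neither follows from the other two assumptions. The rule $\Psi(f)(q)=f(\frac12+(q-\frac12)^3)$ violates only Assumption \ref{a2}, as one sees by comparing $h_s$ with $h_{1/2}$. For unbounded $g\in\cC$, the rule $\Psi(f)(q)=\ip fg\,q$ violates only Assumption \ref{a3}, since $\ip{h_s}{g}/\|h_s\|_1$ is unbounded in $s$.

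\medskip\noindent\textbf{The assumptions under rank distortions.}
If $\gamma$ is an increasing diffeomorphism of $(0,1)$, then $\Psi(f)=f\circ\gamma$ satisfies all three assumptions for every $\varepsilon$. For example, $\gamma(q)=\sqrt q$ replaces an outcome by the better of two independent draws. As a law on all of $(0,1)$ it has $\rho=\infty$, because $\|f\circ\gamma\|^2=\int_0^12q f(q)^2\,dq$ gives $\kappa=\infty$. Nevertheless, some law with $\rho=1$ produces the same interquantile ranges within $\Omega$, for every input distribution.

\medskip\noindent\textbf{The assumptions under a quantile factor model.}
Let $\Psi(f)=\sum_{r=1}^k\ip f{\varphi_r}g_r$, where the factors $g_r$ and the scores $\varphi_r$ are bounded and nondecreasing. All three assumptions hold, although the central quantiles retain only $k$ features of the pre-treatment distribution. Even $\Psi=0$ is allowed. In that case, dividing by $c$ gives an isometric embedding under which the central $1-2\varepsilon$ of each population sits at a single point.

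\section{An explicit example}

The laws constructed for Theorems \ref{th2} and \ref{th3} may produce very heavy tails, and we make no claim about their moments beyond the second. The following construction shows that nonclassical optimal laws also exist with bounded outcomes.

For $s\le t$ we have $\ip{h_s}{h_t}=s(1-t)$. Hence
\[
Eh_s=(1-s)\one_{(0,\,s/(1-s))}
\]
preserves inner products and extends to a unitary map $E:L_0^2\to L^2(0,\infty)$. It carries $\cC$ onto the cone of nonnegative nonincreasing functions. This is the length-preserving transformation of \citet{EJ}, written on the odds scale. For a concave increasing bijection $\psi$ of $(0,\infty)$, the map $k\mapsto\sqrt{\psi'}\,(k\circ\psi)$ is an isometry that sends this cone into itself. Therefore
\begin{equation}\label{eq:ex}
\Phi_\psi(a+f)=a+E^{-1}\big[\sqrt{\psi'}\,\big((Ef)\circ\psi\big)\big],\qquad a\in\mathbb R,\ f\in\cC,
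\end{equation}
is an optimal law with scale one. A linear $\psi$ translates the log-odds of two-point distributions and gives exactly the exotic flow of \citet{K}.

Now take $\psi(x)=\min\{x,(x+3)/4\}$. Then $\Phi_\psi(h_s)=h_s$ for $s\le1/2$, while
\[
\Phi_\psi(h_s)=(1-s)\,h_{1/2}+(3s-1)\,h_{(7s-3)/(6s-2)}\qquad\text{for }s>1/2 .
\]
For instance, $h_{2/3}$ is sent to the three-point quantile function $\frac13h_{1/2}+h_{5/6}$, and both have variance $2/9$. The linear part of a classical law preserves two-point distributions, so this law is not classical. The two coefficients sum to $2s<2$, so it at most doubles the range of any bounded distribution.

\section{Conclusion}

DSC is asymptotically optimal at all regular panels exactly when the law of motion multiplies Wasserstein distances by a constant. On the central quantiles, this requirement amounts to affinity and two upper bounds. It becomes rigid once two suitable controls follow parallel trends. Theorem \ref{th2} does not determine the smallest admissible scale or list all completions in the tails, and we leave those questions open.

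\appendix
\section*{Appendix}
\numberwithin{equation}{section}

\section{Proof of Theorem 1}

Suppose that \eqref{eq:rho} holds with $\rho<\infty$. Regular panels are dense, $\Phi$ is continuous, and $\bw^*$ is continuous in the panel wherever it is unique. So \eqref{eq:rho} extends to every panel whose controls are affinely independent.

\emph{Affinity.} Let $Q\ne Q'$, $0<\theta<1$ and $Q_1=(1-\theta)Q+\theta Q'$. Take the controls $Q$, $Q'$ and $Q_1+\eta g$, where $\eta>0$ and $g\in\cQ$ is not a multiple of $Q-Q'$. Then $\bw^*=(1-\theta,\theta,0)$. Comparison with $(0,0,1)$ gives
\[
\|(1-\theta)\Phi(Q)+\theta\Phi(Q')-\Phi(Q_1)\|^2\le\rho\|\Phi(Q_1+\eta g)-\Phi(Q_1)\|^2 .
\]
Letting $\eta\to0$ shows that $\Phi$ is affine. Thus $L=\Phi-\Phi(0)$ is additive and positively homogeneous, and it extends linearly to $\cQ-\cQ$.

\emph{Lower bound.} Let $x,y\in\cQ-\cQ$ be nonzero and orthogonal. For any $r>0$ there is $Q\in\cQ$ with $Q+x,\,Q\pm ry\in\cQ$. With treated unit $Q+x$ and controls $Q\pm ry$, we have $\bw^*=(\frac12,\frac12)$. As $r$ is arbitrary,
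\[
\|Lx\|^2\le\rho\min_{s\in\mathbb R}\|Lx-sLy\|^2 .
\]
Consider a plane in $\cQ-\cQ$ on which $L\neq0$. Let $\sigma_1\ge\sigma_2$ be the singular values of $L$ on it, with orthonormal singular vectors $v_1,v_2$. Taking $x=v_1+v_2$ and $y=v_1-v_2$ yields
\[
\sigma_1^2+\sigma_2^2\le\rho\,\frac{4\sigma_1^2\sigma_2^2}{\sigma_1^2+\sigma_2^2}.
\]
So $\sigma_2>0$ and $4\rho\ge(\sigma_1/\sigma_2+\sigma_2/\sigma_1)^2$. Any two vectors lie in a plane, so the supremum of $\sigma_1/\sigma_2$ is $\kappa=\kappa(\Phi)$. Hence $4\rho\ge(\kappa+\kappa^{-1})^2$.

\emph{Upper bound.} Let $\Phi$ be affine with $\kappa<\infty$. For a regular panel, let $x\ne0$ and $z$ be the pre-treatment residuals $\sum_jw_jQ_j-Q_1$ at $\bw^*$ and at an arbitrary $\bw\in\cH$. The first-order condition gives $\ip zx\ge\|x\|^2$. On $\operatorname{span}(x,z)$, define the positive definite operator $G$ by $\ip{Gu}u=\|Lu\|^2$. Its condition number is at most $\kappa^2$. By Cauchy--Schwarz, $\|x\|^4\le\ip{Gz}z\ip{G^{-1}x}x$. The Kantorovich inequality now gives
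\[
\frac{\bar R(\bw^*)}{\bar R(\bw)}=\frac{\ip{Gx}x}{\ip{Gz}z}
\le\frac{\ip{Gx}x\ip{G^{-1}x}x}{\|x\|^4}\le\frac{(\kappa+\kappa^{-1})^2}4 .
\]
Finally, any map satisfying \eqref{eq:sim} is affine, by the equality case of the triangle inequality in $L^2$. This proves the last assertion. \qed

\section{Proof of Theorem 2}

After proving necessity, we show that any quadratic form that is a suitable sum of squares of nonnegative functionals can be realized in the tails (Lemma \ref{l:emb}). We then show that the squared distance left unaccounted for by $\Psi$ is such a sum (Lemmas \ref{l:sign} and \ref{l:def}).

\subsection{Haar coordinates and necessity}

For a dyadic interval $I\subset(0,1)$, let $\chi_I$ equal $-|I|^{-1/2}$ on its left half, $|I|^{-1/2}$ on its right half, and zero elsewhere. These functions form an orthonormal basis of $L_0^2$. Put $x_I(f)=\ip f{\chi_I}$, $\chi=\chi_{(0,1)}$ and $\omega=x_{(0,1)}$. If $f\in\cC$ and $m_I$ is the midpoint of $I$, then
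\begin{equation}\label{eq:haar}
x_I(f)=|I|^{-1/2}\int_I|f-f(m_I)| .
\end{equation}
It follows that, on $\cC$,
\begin{equation}\label{eq:basic}
0\le x_I\le|I|^{-1/2}\omega,\qquad \omega(f)\le\|f\|_1\le2\omega(f),\qquad \ip fg\ge\omega(f)\omega(g),
\end{equation}
the last by Parseval's identity. The sign of $x_I$ reflects the nonnegativity of the tent functions in the L\'evy--Ciesielski expansion of the Brownian bridge. The linear extension in the next lemma is standard; compare \citet{GTV}.

\begin{lemma}\label{l:lin}
A nonconstant optimal law has the form $\Phi(Q)=\Phi(0)+cUQ$, where $U:L^2\to L^2$ is a linear isometry with $U1=\pm1$, $UL_0^2\subset L_0^2$ and $U\cC\subset\cC$. Moreover, $\|Uf\|_1\le C\|f\|_1$ on $\cC$ for some constant $C$.
\end{lemma}

\begin{proof}
By Theorem \ref{th1}, $(\Phi-\Phi(0))/c$ extends to a linear isometry $U$ on $\cQ-\cQ$, and then on its closure $L^2$. For $Q\in\cQ$,
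\begin{equation}\label{eq:rec}
UQ=\lim_{r\to\infty}\Phi(rQ)/(cr)\in\cQ .
\end{equation}
Both $U1$ and $-U1$ are nondecreasing, so $U1=\pm1$. Hence $U$ preserves orthogonality to constants. For $f\in\cC$, \eqref{eq:basic} gives
\[
\omega(f)=\ip f\chi=\ip{Uf}{U\chi}\ge\omega(Uf)\,\omega(U\chi).
\]
Since $\omega(U\chi)>0$, the last claim follows from \eqref{eq:basic}.
\end{proof}

Every $Q\in\cQ$ satisfies $\sup_\Omega|Q|\le\|Q\|_1/\varepsilon$. So Lemma \ref{l:lin} shows that Assumptions \ref{a1}--\ref{a3} are necessary; for a constant law they are immediate.

\subsection{Realizing a quadratic form inside a cone}

Borrowing a term from matrix theory, we call a bounded quadratic form $B$ on $L_0^2$ \emph{completely positive} (CP) if $B=\sum_{i\ge1}\ell_i^2$ for continuous linear functionals that satisfy $0\le\ell_i\le C_i\omega$ on $\cC$, with finite constants $C_i$. A countable sum of CP forms is CP if it is bounded. By \eqref{eq:basic}, $\sum_Ib_Ix_I^2$ is CP for all bounded $b_I\ge0$.

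The next proof begins with a rotation of the kind used to describe the interior of the cone of completely positive matrices \citep{DS,D}. It continues with the usual selection of an almost orthogonal subsequence.

\begin{lemma}\label{l:emb}
Let $\cK\subset L_0^2$ be a closed convex cone that contains a weakly null sequence of unit vectors. Let $e_0\in\cK$ be a unit vector, $a>0$, and $B$ a CP form. There are linearly independent $e_0,e_1,\ldots\in\cK$, numbers $\theta_j>0$ with $\theta_0=1/4$, and a linear map $S$ from $L_0^2$ into the closed span of the $e_j$, such that
\begin{enumerate}
\item[(a)] $\|Sf\|^2=a^2\omega(f)^2+B(f)$ for $f\in L_0^2$;
\item[(b)] $Sf-a\omega(f)\sum_{j\le N}\theta_je_j\in\cK$ for $f\in\cC$ and $N\ge0$;
\item[(c)] $|\ip{Sf}{e_j}|\le C_j'\omega(f)$ for $f\in\cC$, with finite constants $C_j'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\ell_0=a\omega$ and write $B=\sum_{i\ge1}\ell_i^2$, with $0\le\ell_i\le C_i\ell_0$ on $\cC$. Choose $\gamma_i>0$ with $\sum_{i\ge1}\gamma_i^2=1$ and $C_*=\sum_{i\ge1}\gamma_iC_i<\infty$. Then $\ell_*=\sum_{i\ge1}\gamma_i\ell_i$ satisfies $0\le\ell_*\le C_*\ell_0$ on $\cC$. Define
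\[
y_0=\ell_0\cos\alpha-\ell_*\sin\alpha,\qquad
y_i=\ell_i+\gamma_i\{\ell_0\sin\alpha-(1-\cos\alpha)\ell_*\}\quad(i\ge1).
\]
This rotates the sequence $(\ell_i)_{i\ge0}$ in one plane, so $\sum_{i\ge0}y_i^2=\ell_0^2+B$. Fix $\alpha>0$ so small that $\cos\alpha-C_*\sin\alpha\ge\frac12$ and $C_*(1-\cos\alpha)\le\frac12\sin\alpha$. Then
\[
2\theta_i\ell_0\le y_i\le D_i\ell_0\quad\text{on }\cC,
\]
where $\theta_0=\frac14$, $D_0=1$, and $\theta_i=\frac14\gamma_i\sin\alpha$, $D_i=C_i+1$ for $i\ge1$.

Choose $e_1,e_2,\dots$ successively from the weakly null sequence, and let $u_i=\sum_{j\le i}b_{ij}e_j$ be the Gram--Schmidt orthonormalization of $e_0,e_1,\dots$. We have $b_{ii}\ge1$. The projection of $e_i$ on the span of its predecessors can be made arbitrarily small. So we can arrange linear independence and $|b_{ij}|\le2^{-i}\theta_j/D_i$ for $j<i$.

Set $Sf=\sum_{i\ge0}y_i(f)u_i$. Then (a) holds. Property (c) holds because $e_j$ is a combination of $u_0,\dots,u_j$. For $f\in\cC$ and $j\le n$, the coefficient of $e_j$ in $\sum_{i\le n}y_i(f)u_i$ is at least
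\[
2\theta_j\ell_0(f)-\sum_{i>j}2^{-i}\theta_j\ell_0(f)\ge\theta_j\ell_0(f).
\]
Since $\cK$ is a closed convex cone, letting $n\to\infty$ gives (b).
\end{proof}

\subsection{Complete positivity of the missing distance}

For a function $g$ on an interval, let $\TV(g)$ be the essential total variation on $\mathbb R$ of its extension by zero.

\begin{lemma}\label{l:sign}
There is an absolute constant $K$ with the following property. Let $A_1,A_2:L_0^2\to L^2$ be bounded linear maps such that $\TV(A_1f)+\TV(A_2f)\le b\,x_I(f)$ on $\cC$, for some $b\ge0$ and some dyadic $I$. Let $\Gamma$ be a quadratic form on $L^2\oplus L^2$ with $0\le\Gamma\le\|\cdot\|^2$. Then
\[
\Gamma(A_1f,A_2f)+Kb^2x_I(f)^2\quad\text{is CP}.
\]
\end{lemma}

\begin{proof}
Identify $L^2\oplus L^2$ with $L^2(0,2)$ by concatenation. Expanding the square root of $\Gamma$ in an orthonormal basis gives $\Gamma(g)=\sum_m\ip g{\varphi_m}^2$. The primitives $p_m(s)=\int_0^s\varphi_m$ satisfy
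\[
\sum_m(p_m(t)-p_m(s))^2=\Gamma(\one_{(s,t)})\le t-s,\qquad 0\le s\le t\le2 .
\]
The sum $\sum_mp_m(s)^2=\Gamma(\one_{(0,s)})$ is continuous, so it converges uniformly by Dini's theorem. We can therefore split the indices into consecutive finite blocks $N_0,N_1,\dots$ such that
\[
\sum_{m\in N_k}(p_m(t)-p_m(s))^2\le\min\{t-s,\,2^{1-k}\}.
\]

Let $X_k=\sum_{m\in N_k}\epsilon_mp_m$, with independent uniform signs $\epsilon_m$. We use Kolmogorov's chaining argument. Divide $[0,2]$ into $2^r$ equal intervals. The increment of $X_k$ over any of them has fourth moment at most $3(2^{1-\max(r,k)})^2$. Since $X_k$ is continuous and $X_k(0)=0$, its supremum norm is at most the sum over $r\ge0$ of the largest absolute increment at level $r$. Hence
\[
\big(\mathbb E\|X_k\|_\infty^4\big)^{1/4}\le\sum_{r\ge0}\big(12\cdot2^r\,4^{-\max(r,k)}\big)^{1/4}\le C2^{-k/4}
\]
with an absolute $C$. Thus $\sum_k\mathbb E\|X_k\|_\infty^2\le K$ for an absolute $K$.

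Let $(\phi_i)$ list the functions $2^{-|N_k|/2}\sum_{m\in N_k}\epsilon_m\varphi_m$, over all $k$ and all choices of signs. Put $a_i=\sup_s|\int_0^s\phi_i|$. Averaging over signs shows that $\Gamma(g)=\sum_i\ip g{\phi_i}^2$ and $\sum_ia_i^2\le K$. For $g=(A_1f,A_2f)$ with $f\in\cC$, integration by parts gives
\[
|\ip g{\phi_i}|\le a_i\TV(g)\le a_ib\,x_I(f).
\]
So each functional on the right of the identity
\[
\Gamma(g)+b^2x_I(f)^2\sum_ia_i^2=\frac12\sum_i\sum_\pm\big(a_ib\,x_I(f)\pm\ip g{\phi_i}\big)^2,\qquad f\in L_0^2,
\]
lies between $0$ and $2a_ib\,x_I$ on $\cC$. Adding $(K-\sum_ia_i^2)b^2x_I^2$ completes the proof.
\end{proof}

\begin{lemma}\label{l:def}
Let $A:L_0^2\to L^2$ be bounded and linear, with $\TV(Af)\le C\|f\|_1$ on $\cC$. Then $c^2\|f\|^2-\|Af\|^2$ is CP for all sufficiently large $c$.
\end{lemma}

\begin{proof}
After rescaling $A$, assume that $\|A\|\le\frac12$ and $C=1$. Let $f_I$ denote the average of $f$ over $I$. Put $I_k=(0,2^{-k})$, $x_k=x_{I_k}$, and, for $k\ge1$,
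\[
P_kf=(f-f_{I_k})\one_{I_k},\qquad \Delta_k=P_k-P_{k+1}.
\]
The map $P_k$ is the orthogonal projection on the closed span of $\{\chi_I:I\subset I_k\}$. So the $\Delta_k$ are projections with mutually orthogonal ranges $F_k$, and $\sum_{k\ge1}\Delta_kf=P_1f$.

\emph{Step 1: variation bounds.} Fix $f\in\cC$ and let $r_k=\int_{I_k}(f(2^{-k})-f)$. By monotonicity and \eqref{eq:haar},
\[
r_{k+1}\le r_k\le2^{-(k-1)/2}x_{k-1}(f).
\]
The function $P_kf$ is the difference of
\[
(f-f(2^{-k}))\one_{I_k}+r_k\qquad\text{and}\qquad(f_{I_k}-f(2^{-k}))\one_{I_k}+r_k .
\]
Both belong to $\cC$ and have $L^1$ norm at most $2r_k$. Thus $\TV(AP_kf)\le4r_k$, and in particular
\begin{equation}\label{eq:tv1}
\TV(AP_1f)\le4\omega(f),\qquad \TV(AP_{k+1}f)\le4x_{k-1}(f).
\end{equation}
The function $\Delta_kf$ vanishes off $I_k$. On $I_k$ it is nondecreasing, has mean zero, and has oscillation at most $f(2^{-k})-f_{I_{k+1}}\le2^{k+1}r_k$. Its isometric dilation $Z_kf(q)=2^{-k/2}(\Delta_kf)(2^{-k}q)$ therefore satisfies
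\begin{equation}\label{eq:tv2}
\TV(Z_kf)\le2^{k/2+2}r_k\le6x_{k-1}(f).
\end{equation}

\emph{Step 2: one half of the interval.} We take successive Schur complements. For $y\in L^2$, let $G_0(y)=\|y\|^2$ and
\[
G_k(y)=\max_{z\in F_1\oplus\dots\oplus F_k}\big\{\|Az+y\|^2-\|z\|^2\big\}.
\]
Since $\|A\|\le\frac12$, the maximizer is unique and linear in $y$. So $G_k$ is a quadratic form, and $\|y\|^2\le G_k(y)\le\frac43\|y\|^2$. Maximizing in stages gives
\[
G_k(y)=\max_{z\in F_k}\{G_{k-1}(Az+y)-\|z\|^2\}.
\]
Consequently the quadratic form
\[
\Gamma_k(z,y)=\|z\|^2+G_k(y)-G_{k-1}(Az+y),\qquad z\in F_k,\ y\in L^2,
\]
lies between $0$ and $\frac43(\|z\|^2+\|y\|^2)$. Since $P_kf\to0$ for every $f\in L_0^2$, telescoping yields
\begin{equation}\label{eq:tel}
\sum_{k\ge1}\Gamma_k(\Delta_kf,AP_{k+1}f)=\|P_1f\|^2-\|AP_1f\|^2 .
\end{equation}

Regard $\frac34\Gamma_k$ as a form on $L^2\oplus L^2$, by undoing the dilation in the first argument and projecting on $F_k$. Apply Lemma \ref{l:sign} with $A_1=Z_k$, $A_2=AP_{k+1}$, $I=I_{k-1}$ and $b=10$, as \eqref{eq:tv1} and \eqref{eq:tv2} allow. With $K'=400K/3$, each form
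\[
\Gamma_k(\Delta_kf,AP_{k+1}f)+K'x_{k-1}(f)^2
\]
is CP. Sum over $k$ and use \eqref{eq:tel}. Every $x_I^2$ has coefficient at most $1+K'$ in $\|P_1f\|^2+K'\sum_{k\ge0}x_k(f)^2$. After adding the remaining nonnegative multiples of the $x_I^2$, we find that
\begin{equation}\label{eq:half}
(1+K')\|f\|^2-\|AP_1f\|^2\quad\text{is CP}.
\end{equation}

\emph{Step 3: joining the halves.} The reflection $f\mapsto-f(1-\cdot)$ preserves $\cC$, $\omega$ and the norms. So \eqref{eq:half} and the first bound in \eqref{eq:tv1} also hold with $P_1$ replaced by $P'f=(f-f_{(1/2,1)})\one_{(1/2,1)}$. Write $Af=g_1+g_2+g_3$, where $g_1=\omega(f)A\chi$, $g_2=AP_1f$ and $g_3=AP'f$. Then
\[
-\|Af\|^2=\sum_{i<j}\|g_i-g_j\|^2-3\sum_i\|g_i\|^2 .
\]
Each of these six terms becomes CP when a large multiple of $\|f\|^2$ is added. For $\|g_i-g_j\|^2$ this follows from Lemma \ref{l:sign}, since $\TV(g_i-g_j)\le8\omega(f)$ on $\cC$. The term $-3\|g_1\|^2$ is a constant multiple of $\omega(f)^2$. The last two terms are covered by \eqref{eq:half} and its reflection.
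\end{proof}

\subsection{Sufficiency}

Let Assumptions \ref{a1}--\ref{a3} hold. By the first two, $\Psi-\Psi(0)$ extends to a bounded linear map $A:L_0^2\to L^2(\Omega)$. For $f\in\cC$, the function $Af=\lim_{r\to\infty}\Psi(rf)/r$ is nondecreasing on $\Omega$ and bounded by $C\|f\|_1$. Extend every $Af$ to $(0,1)$ by giving it the value $-(2\varepsilon)^{-1}\int_\Omega Af$ on both tails. Then $A$ is a bounded map into $L_0^2$, and for some $C_1>0$,
\[
\|Af\|_\infty\le C_1\omega(f),\qquad \TV(Af)\le12C_1\|f\|_1\qquad(f\in\cC).
\]
Put $a=8C_1$. By Lemma \ref{l:def}, and because $\|f\|^2-\omega(f)^2$ is CP, the form
\[
B(f)=c^2\|f\|^2-\|Af\|^2-a^2\omega(f)^2
\]
is CP for all large $c$.

Let $\cK$ be the cone of functions in $\cC$ that vanish on $\Omega$. It contains the unit vectors $(2\eta)^{-1/2}(\one_{(1-\eta,1)}-\one_{(0,\eta)})$, $0<\eta\le\varepsilon$, which tend weakly to zero as $\eta\to0$. Let $e_0$ be the one with $\eta=\varepsilon$, and take $S$ from Lemma \ref{l:emb}.

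The function $Sf$ has mean zero and vanishes on $\Omega$, while $Af$ is constant off $\Omega$. They are therefore orthogonal, and $\|Af+Sf\|=c\|f\|$ on $L_0^2$. For $f\in\cC$, write
\[
Af+Sf=\{Af+2C_1\omega(f)e_0\}+\{Sf-2C_1\omega(f)e_0\}.
\]
The second term lies in $\cK$, by Lemma \ref{l:emb}(b) with $N=0$. The first is nondecreasing: at each endpoint of $\Omega$, the function $Af$ drops by at most $2C_1\omega(f)$, and $e_0$ rises by $(2\varepsilon)^{-1/2}>1$. Hence $Af+Sf\in\cC$.

Extend the bounded function $\Psi(0)$ by its boundary values to $Q_0\in\cQ$, and define
\[
\Phi(Q)=Q_0+c\mu(Q)+(A+S)(Q-\mu(Q)).
\]
This law satisfies \eqref{eq:sim}, and $\Phi(f)=\Psi(f)$ on $\Omega$ for all $f\in\cC$. \qed

\section{Proof of Theorem 3}

Suppose that a nonconstant optimal law takes values in $\cM$. By \eqref{eq:rec} and Lemma \ref{l:lin}, the unit vectors $Uh_s/\|h_s\|$ belong to $\cM\cap\cC$. Their $L^1$ norms are at most $C\|h_s\|_1/\|h_s\|=2C\sqrt{s(1-s)}$. Letting $s\to0$ proves \eqref{eq:crit}.

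Conversely, under \eqref{eq:crit} the cone $\cK=\cM\cap\cC$ contains unit vectors that tend to zero in $L^1$, and hence weakly in $L^2$. Apply Lemma \ref{l:emb} with $a=1$ and $B=\sum_{I\ne(0,1)}x_I^2$. It gives a linear isometry $S:L_0^2\to L_0^2$ with $S\cC\subset\cK$. The required law is
\begin{equation}\label{eq:univ}
\Phi(Q)=\mu(Q)+S(Q-\mu(Q)).
\end{equation}
This proves the theorem. \qed

\section{Proof of Theorem 4}

\subsection{Part (i)}

Take $U$ from Lemma \ref{l:lin} and let $g\ne0$ be the centered version of $Q_2-Q_3$. By \eqref{eq:par}, $cUg=\beta g$, so $Ug=\pm g$. Let $f$ be the centered nondecreasing function whose Stieltjes measure is $|dg|$. It belongs to $\cC$ because $|dg|\le dQ_2+dQ_3$, and it is strictly increasing by hypothesis.

Since $f\pm g\in\cC$, we have $Uf\pm g\in\cC$, that is, $d(Uf)\ge|dg|=df$. Thus $r=Uf-f\in\cC$. By \eqref{eq:basic},
\[
\|f\|^2=\|Uf\|^2\ge\|f\|^2+\|r\|^2,
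\]
and so $Uf=f$.

Consider the closed set $\mathcal I=\{k\in\cC:f-k\in\cC\}$. Its members satisfy $|k(q)-k(q')|\le|f(q)-f(q')|$, and hence $|k|\le|f|+\|f\|_1$. By Helly's selection theorem and dominated convergence, $\mathcal I$ is compact in $L^2$. The map $U$ sends $\mathcal I$ into itself, and an isometry of a compact metric space into itself is onto. So the closed convex cone $U\cC$ contains $\mathcal I$.

Truncating $f$ at the values $f(s-\eta)$ and $f(s+\eta)$ and centering gives an element of $\mathcal I$. Divided by $f(s+\eta)-f(s-\eta)>0$, it tends to $h_s$ as $\eta\to0$. Therefore $U\cC$ contains every $h_s$. It follows that $U\cC=\cC$ and $U\cQ=\cQ$, so $\Phi$ is classical.

Let another optimal law, with linear isometry $U'$, agree with $\Phi$ at $Q_2$ and $Q_3$. It has the same scale, it is classical by the argument above, and $U^{-1}U'g=g$. By \citet[Theorem 1.1]{K}, the surjective isometries that fix all point masses form a copy of the isometry group of $\mathbb R$, whose translations are the exotic flow. On $L_0^2$, the map $U^{-1}U'$ acts as a member of this group. By \eqref{eq:ex}, the flow is conjugate to the dilations $k\mapsto\sqrt t\,k(t\,\cdot)$ of $L^2(0,\infty)$, which fix no nonzero vector when $t\ne1$. The stabilizer of $g$ thus contains no nontrivial translation, so it has at most two elements. There are two choices for $U'1$, and the value of the law at $Q_2$ determines its intercept. This leaves at most four laws.

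\subsection{Part (ii)}

Take $\Phi$ from \eqref{eq:univ}, and let $f_j=Q_j-\mu(Q_j)$. Then $f_1\notin\operatorname{span}(f_2,\dots,f_{J+1})$. With the vectors of Lemma \ref{l:emb}, let $\Pi_N$ be the orthogonal projection on $H_N=\operatorname{span}(e_0,\dots,e_N)$. Since $\Pi_NSf\to Sf$, we can fix $N\ge J+1$ such that $\Pi_NS$ is injective on $\operatorname{span}(f_1,\dots,f_{J+1})$. As $\dim H_N\ge J+2$, the space $H_N$ contains a plane that is orthogonal to $Sf_2,\dots,Sf_{J+1}$ but not to $Sf_1$.

Let $O_\tau$ rotate this plane through the angle $\tau$ and fix its orthogonal complement. For $f\in\cC$, the vector $O_\tau Sf-Sf$ lies in $H_N$ and has norm at most $|\tau|\,\|\Pi_NSf\|$. By Lemma \ref{l:emb}(c), its coefficients in the basis $e_0,\dots,e_N$ are at most $C|\tau|\omega(f)$ in absolute value, with $C$ independent of $f$ and $\tau$. Lemma \ref{l:emb}(b) then gives $O_\tau S\cC\subset\cM\cap\cC$ whenever $C|\tau|\le\min_{j\le N}\theta_j$.

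Replacing $S$ by $O_\tau S$ in \eqref{eq:univ} yields optimal laws with values in $\cM$. They agree with $\Phi$ at the controls, and for distinct small $\tau$ they differ at $Q_1$. \qed

\end{document}
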